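# Which risk hulls are attained?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the inverse problem $Y=Af+\epsilon\xi$, a risk hull is a penalized risk whose penalty dominates the noise uniformly over a family of filters. Hulls are used to analyse selection rules, and the resulting oracle inequalities are weaker than the hulls they come from. We ask whether the minimum of a hull is itself a risk bound for some estimator, with leading constant one and no further remainder. For projection filters the answer is always yes. For general filters it depends on the weight $h(\lambda)$ that the hull puts on the noise: all hulls of weight $h$ are attained if and only if $h(\lambda)-2\lambda$ is nondecreasing. In particular, of Marteau's two blockwise hulls, with their slack terms removed, the larger is attained and the smaller in general is not. The spectrum, the family and the penalty are arbitrary. The estimators are explicit: they read the observations one at a time and solve Stein's equation at each step.

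## 1. Introduction

We want to recover $f$ from

$$Y=Af+\epsilon\xi, \tag{1.1}$$

where $A$ is an injective compact operator between Hilbert spaces, $\xi$ is a Gaussian white noise and $\epsilon>0$ is known. In the singular bases of $A$, the observations are

$$y_k=b_k\theta_k+\epsilon\xi_k,\qquad k\ge1. \tag{1.2}$$

Here $\theta\in\ell^2$ contains the coefficients of $f$, and the $\xi_k$ are independent standard Gaussian variables. We only use the positivity of the $b_k$, so the direct model $b_k=1$ is covered as well. Put

$$s_k=\epsilon/b_k,\qquad x_k=y_k/\epsilon=\theta_k/s_k+\xi_k .$$

A *filter* is a finitely supported sequence $\lambda$ with values in $[0,1]$. It is a *projection filter* if its values lie in $\{0,1\}$. The linear estimator $\hat\theta_\lambda=(\lambda_ks_kx_k)_k$ has risk

$$R(\theta,\lambda)=\sum_k(1-\lambda_k)^2\theta_k^2+\sum_k\lambda_k^2s_k^2 ,$$

and $R(\theta,\lambda)-\|\theta\|^2$ is estimated without bias by

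$$U(y,\lambda)=\sum_ks_k^2\left[(\lambda_k^2-2\lambda_k)(x_k^2-1)+\lambda_k^2\right].$$

Minimizing $U$ over a family $\Lambda$ is unstable when $s_k$ grows. Cavalier and Golubev [5] proposed to work instead with a *risk hull*, a deterministic function $V$ such that

$$\mathbb E_\theta\sup_{\lambda\in\Lambda}\left\{\|\hat\theta_\lambda-\theta\|^2-V(\theta,\lambda)\right\}\le0. \tag{1.3}$$

Their guiding heuristic is that minimizing an estimate of $V$ should give a risk close to $\inf_\lambda V(\theta,\lambda)$. This programme has been carried out for spectral cut-off [5], blockwise constant filters [15], ordered smoothers [12] and subset selection [6]. Each family requires its own argument, and each argument loses something with respect to the hull.

We ask whether any loss is necessary. Call $V$ *attained* if some estimator $\theta^\star$ satisfies

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\inf_{\lambda\in\Lambda}V(\theta,\lambda)\qquad\text{for all }\theta\in\ell^2. \tag{1.4}$$

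The question is suggested by Marteau's paper [15]. It constructs two hulls on the same family, with penalties proportional to $2\lambda$ and to $\lambda^2$, and derives its estimator from the larger one. We show that the weight $2\lambda$ is exactly the threshold for (1.4), among all estimators and for arbitrary families. For projection filters, the factor $2$ can be removed.

Section 2 defines weighted hulls and reviews earlier results. The estimator is constructed in Section 3, and its oracle inequalities are stated in Section 4. Section 5 gives the converse results. The proofs of the theorems are in Section 6.

## 2. Risk hulls and weights

The loss of a linear estimator is

$$\|\hat\theta_\lambda-\theta\|^2=R(\theta,\lambda)+\sum_k\lambda_k^2s_k^2(\xi_k^2-1)-2\sum_k\lambda_k(1-\lambda_k)\theta_ks_k\xi_k. \tag{2.1}$$

Penalties are designed to dominate the first sum, or a reweighted version of it. A *weight* is a nondecreasing function $h:[0,1]\to[0,\infty)$ with $h(0)=0$.

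**Definition 1.** *Let $\Lambda$ be a nonempty family of filters, $\mathrm{pen}:\Lambda\to\mathbb R$ a function and $h$ a weight. Put*

$$D_h=\mathbb E\sup_{\lambda\in\Lambda}\Big\{\sum_kh(\lambda_k)s_k^2(\xi_k^2-1)-\mathrm{pen}(\lambda)\Big\}. \tag{2.2}$$

*When $D_h<\infty$, the function $V_h(\theta,\lambda)=R(\theta,\lambda)+\mathrm{pen}(\lambda)+D_h$ is called an $h$-hull. For $h(\lambda)=c\lambda$ we write $D_c$ and $V_c$.*

**Projection filters.** The last sum in (2.1) then vanishes. So $V_1$ satisfies (1.3) with equality, and $D_1$ is the smallest constant that turns $R+\mathrm{pen}$ into a risk hull. The hulls of [5] and [6] are of this form, with an upper bound in place of $D_1$. The penalty of [5] carries a factor $1+\alpha$ and gives a hull for every $\alpha>0$. The oracle inequality of [5], proved for polynomial spectra, requires $\alpha>1$. It has a leading constant $1+\gamma$ and a remainder that diverges as $\gamma\to0$.

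**Blockwise constant filters.** Split $\{1,\dots,N\}$ into blocks $I_1,\dots,I_J$ of lengths $T_j$. Let $\Lambda^\star$ be the family of filters that vanish after $N$ and take a constant value $\lambda_{(j)}$ on each $I_j$. Set

$$\sigma_j^2=\sum_{k\in I_j}s_k^2,\qquad \eta_j=\sum_{k\in I_j}s_k^2(\xi_k^2-1),\qquad \rho_\epsilon=\max_j\max_{k\in I_j}\frac{s_k}{\sigma_j}.$$

For $\mathrm{pen}(\lambda)=\sum_jh(\lambda_{(j)})\,\mathrm{pen}_j$ with $\mathrm{pen}_j\ge0$, we have

$$D_h=h(1)\sum_j\mathbb E[\eta_j-\mathrm{pen}_j]_+. \tag{2.3}$$

Assumption A2 of [15] says that the sum in (2.3) is at most $C_2\epsilon^2$. The hulls $V$ and $W$ of that paper correspond, up to the value of the additive constant, to $h(\lambda)=2\lambda$ and $h(\lambda)=\lambda^2$. They also contain slack terms of relative size $\rho_\epsilon$, which absorb the last sum in (2.1). Definition 1 omits these terms, and this makes (1.4) more demanding. Minimizing the estimate of $V$ gives the penalized blockwise Stein's rule of [7]. Its oracle inequality in [15] is asymptotically sharp when $\rho_\epsilon$ and $\max_j\mathrm{pen}_j/\sigma_j^2$ tend to zero.

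**Other families.** Golubev [12] treats ordered smoothers for any spectrum, with the weight $2\lambda-\lambda^2$ and a leading constant that tends to one. Bounds with leading constant exactly one are known for fixed blocks of equal variances [4], and for aggregates of linear estimators [14, 9, 1]. In the aggregation bounds, a filter of prior mass $\pi$ costs a multiple of $\log(1/\pi)$ times the largest noise variance involved. These results concern particular penalties and do not derive a risk bound from the condition $D_h<\infty$ alone.

## 3. A sequential Stein's rule

Fix $c=2$ for general filters and $c=1$ for projection filters, and assume $D_c<\infty$. Let $Z$ be a standard Gaussian variable, with density $\varphi$.

We begin with one observation. Given a nondecreasing $c$-Lipschitz function $\psi$ on $[0,\infty)$, define

$$H(z)=c(z^2-1)-\psi(z^2)+\mathbb E\psi(Z^2),$$

$$F(z)=\frac1{\varphi(z)}\int_z^\infty H(u)\varphi(u)\,du,\qquad \bar F(z)=\int_0^1F(uz)\,du. \tag{3.1}$$

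The function $F$ solves Stein's equation $zF-F'=H$ (see [16]). Put

$$q(z)=\begin{cases}F(z)/z&\text{if }c=1,\\ \bar F'(z)&\text{if }c=2,\end{cases}$$

extended by continuity at $0$. Let $z_0\in[0,\infty]$ be the first nonnegative zero of $q$, and let $x_0=\int_0^{z_0}q^{-1/2}$. Define an odd function $\tau$ by

$$\int_0^{\tau(x)}\frac{dz}{\sqrt{q(z)}}=x\quad(0\le x<x_0),\qquad \tau(x)=z_0\quad(x\ge x_0), \tag{3.2}$$

and set $g=\tau\tau'$. Lemma 1 below shows that these objects are well defined. The mean of an observation $x$ is estimated by $x-g(x)$, and $\tau(x)$ is recorded as a substitute for its unobserved noise.

The hull determines which $\psi$ to use for each observation. For $w\in[0,\infty)^{\mathbb N}$, let

$$\Psi(w)=\sup_{\lambda\in\Lambda}\Big\{c\sum_k\lambda_ks_k^2(w_k-1)-\mathrm{pen}(\lambda)\Big\},$$

$$\Psi_k(w_1,\dots,w_k)=\mathbb E\,\Psi(w_1,\dots,w_k,\xi_{k+1}^2,\xi_{k+2}^2,\dots).$$

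The function $\Psi$ is lower semicontinuous, hence measurable. It is nondecreasing and $cs_k^2$-Lipschitz in $w_k$. Since $\Psi_0=D_c$ is finite, every $\Psi_k$ is finite and has the same monotonicity and Lipschitz properties.

**Definition 2.** *For $k=1,2,\dots$ in turn, let $\tau_k$ and $g_k$ be associated with*

$$\psi_k(w)=s_k^{-2}\,\Psi_k(\zeta_1^2,\dots,\zeta_{k-1}^2,w),$$

*and set*

$$\theta_k^\star=s_k\{x_k-g_k(x_k)\},\qquad \zeta_k=\tau_k(x_k). \tag{3.3}$$

Thus $\theta_k^\star$ depends only on $y_1,\dots,y_k$. If $\Lambda$ contains a single filter $\lambda$, then $q\equiv1-\lambda_k$ at step $k$, and $\theta^\star=\hat\theta_\lambda$. In general $\theta^\star$ does not select a member of $\Lambda$.

The idea of averaging a supremum over the future comes from online prediction: see Cover [8] and Foster, Rakhlin and Sridharan [11], who study which regret bounds can be achieved. Zhang and Ramdas [19] use Stein's equation to design algorithms for online linear optimization. In those problems the arguments of the supremum are revealed as the game proceeds. Here the noise is never observed, and the new ingredient is the map (3.2) that replaces it.

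## 4. Oracle inequalities

Our first result says that every hull of weight $2\lambda$ is attained.

**Theorem 1.** *Let $\Lambda$ be any family of filters and $\mathrm{pen}$ any penalty with $D_2<\infty$. The estimator (3.3) with $c=2$ satisfies, for all $\theta\in\ell^2$,*

$$\begin{aligned}\mathbb E_\theta\|\theta^\star-\theta\|^2&\le\|\theta\|^2+\mathbb E_\theta\inf_{\lambda\in\Lambda}\{U(y,\lambda)+\mathrm{pen}(\lambda)\}+D_2\\ &\le\inf_{\lambda\in\Lambda}\{R(\theta,\lambda)+\mathrm{pen}(\lambda)\}+D_2.\end{aligned}\tag{4.1}$$

The minimum of an unbiased risk criterion tends to underestimate the risk of its minimizer [18]. By the first line of (4.1), the minimum of the estimated hull is never too small, on average, for $\theta^\star$.

For projection filters, the hull property (1.3) is already enough.

**Theorem 2.** *Let $\Lambda$ be any family of projection filters and $\mathrm{pen}$ any penalty with $D_1<\infty$. The estimator (3.3) with $c=1$ satisfies, for all $\theta\in\ell^2$,*

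$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\inf_{\lambda\in\Lambda}\{R(\theta,\lambda)+\mathrm{pen}(\lambda)\}+D_1. \tag{4.2}$$

*Consequently, every risk hull $V$ on $\Lambda$ for which $V-R$ does not depend on $\theta$ is attained.*

We give three applications. The first removes $\rho_\epsilon$ from the blockwise bound.

**Corollary 1.** *For arbitrary blocks, under Assumption A2 of [15], there is an estimator such that*

$$\begin{aligned}\mathbb E_\theta\|\theta^\star-\theta\|^2&\le\inf_{\lambda\in\Lambda^\star}\Big\{R(\theta,\lambda)+2\sum_j\lambda_{(j)}\mathrm{pen}_j\Big\}+2C_2\epsilon^2\\ &\le\Big(1+2\max_j\frac{\mathrm{pen}_j}{\sigma_j^2}\Big)\inf_{\lambda\in\Lambda^\star}R(\theta,\lambda)+2C_2\epsilon^2.\end{aligned}$$

PROOF. Combine Theorem 1 with (2.3). For the second line, evaluate the infimum as in [15] at the minimizer $\lambda^0$ of $R$, whose risk on $I_j$ equals $\lambda^0_{(j)}\sigma_j^2$. □

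The second application involves no prior weights and no union bound.

**Corollary 2.** *For any family $\Lambda$ of filters, there is an estimator such that*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\inf_{\lambda\in\Lambda}R(\theta,\lambda)+2\,\mathbb E\sup_{\lambda\in\Lambda}\sum_k\lambda_ks_k^2(\xi_k^2-1).$$

*For any family $\mathcal M$ of finite sets of indices, there is an estimator such that*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\inf_{m\in\mathcal M}\sum_{k\notin m}\theta_k^2+\mathbb E\sup_{m\in\mathcal M}\sum_{k\in m}s_k^2\xi_k^2. \tag{4.3}$$

PROOF. Take $\mathrm{pen}=0$ in Theorem 1, and $\mathrm{pen}(\mathbf 1_m)=-\sum_{k\in m}s_k^2$ in Theorem 2. □

By (4.3), the minimax risk over a union of coordinate subspaces is at most the expected maximal noise energy in these subspaces. For a single subspace this is an equality. For $r$-sparse vectors among $n$ coordinates in the direct model, with $r/n\to0$, the bound is equivalent to $2\epsilon^2r\log(n/r)$, which is the exact asymptotic minimax risk [10].

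The third application gives explicit penalties. Put $\Sigma_\lambda^2=\sum_k\lambda_k^2s_k^4$ and $M_\lambda=\max_k\lambda_ks_k^2$.

**Corollary 3.** *Let $\Lambda$ be countable, and choose numbers $L_\lambda>0$. With $c=2$, or $c=1$ for projection filters, there is an estimator such that*

$$\mathbb E_\theta\|\theta^\star-\theta\|^2\le\inf_{\lambda\in\Lambda}\Big\{R(\theta,\lambda)+2c\big(\Sigma_\lambda\sqrt{L_\lambda}+M_\lambda L_\lambda\big)\Big\}+c\sum_{\lambda\in\Lambda}e^{-L_\lambda}\Big(\frac{\Sigma_\lambda}{\sqrt{L_\lambda}}+2M_\lambda\Big).$$

PROOF. Let $\eta_\lambda=\sum_k\lambda_ks_k^2(\xi_k^2-1)$ and $p_\lambda(u)=2\Sigma_\lambda\sqrt u+2M_\lambda u$. Lemma 1 of [13] states that $\mathbb P(\eta_\lambda>p_\lambda(u))\le e^{-u}$ for $u>0$. Therefore

$$\mathbb E[\eta_\lambda-p_\lambda(L_\lambda)]_+\le\int_{L_\lambda}^\infty e^{-u}p_\lambda'(u)\,du\le e^{-L_\lambda}p_\lambda'(L_\lambda).$$

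Summing over $\lambda$ bounds $D_c$ for the penalty $c\,p_\lambda(L_\lambda)$. Apply Theorem 1 or 2. □

For a projection of dimension $d$ in the direct model, the variance and the penalty add up to $\epsilon^2(d+2\sqrt{dL}+2L)$. This is the critical penalty of Birgé and Massart [2], near which the constants in their model selection bound diverge. For coordinate subspaces, Corollary 3 reaches it with leading constant one.

## 5. The choice of the weight

The weights used in Theorems 1 and 2 cannot be improved, whatever the operator.

**Theorem 3.** *Fix $\epsilon$, the sequence $(b_k)$ and a weight $h$.*

*(i) All $h$-hulls are attained if and only if $\lambda\mapsto h(\lambda)-2\lambda$ is nondecreasing on $[0,1]$.*

*(ii) All $h$-hulls on families of projection filters are attained if and only if $h(1)\ge1$.*

Part (i) excludes the weight $\lambda^2$, which appears in the loss, and the weight $2\lambda-\lambda^2$, which appears in $U$. Their sum is the critical weight.

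The counterexamples in the proof of Theorem 3 use large penalties. The weight $\lambda^2$ also fails for the moderate penalties considered in [15].

**Theorem 4.** *Assume $0\le\mathrm{pen}_j\le\sigma_j^2$ for all $j$. If an estimator $\hat\theta$ and a constant $D$ satisfy*

$$\mathbb E_\theta\|\hat\theta-\theta\|^2\le\inf_{\lambda\in\Lambda^\star}\Big\{R(\theta,\lambda)+\sum_j\lambda_{(j)}^2\mathrm{pen}_j\Big\}+D\qquad\text{for all }\theta\in\ell^2, \tag{5.1}$$

*then*

$$D\ge\frac1{100}\max_j\frac{\sigma_j^2}{T_j}\ge\frac{\epsilon^2}{100N}\sum_{k\le N}b_k^{-2}.$$

For a compact operator, this forces $D/\epsilon^2\to\infty$ as $N\to\infty$. With the weight $2\lambda$ and the same numbers $\mathrm{pen}_j$, Assumption A2 gives $D=2C_2\epsilon^2$ by Corollary 1. This supports the preference for $V$ in [15]: without its slack terms, $W$ is out of reach of every estimator when $N$ is large.

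Two features of the model are needed for Theorem 2.

* *Gaussian noise.* Take one coordinate with $s_1=1$, a Rademacher noise, $\Lambda=\{0,1\}$ and no penalty. The minimum of the hull is $\min(\theta^2,1)$. An estimator with zero risk at $0$ vanishes at $x=1$, so its risk at $\theta=2$ is at least $2$.
* *A common basis.* In the direct model with $\epsilon=1$, take the lines spanned by $Ke_0+\sqrt{\log n}\,e_i$, $1\le i\le n$, with $e_0,\dots,e_n$ orthonormal. As $K\to\infty$, the expected maximal noise energy on these lines tends to $1$. The minimax risk over the $n$ spanning points does not depend on $K$, and is of order $\log n$ by Fano's inequality.

We do not claim that a hull gives the best remainder for each particular family, nor that the blockwise Stein's rule itself satisfies Corollary 1. Moreover, the functions $\Psi_k$ may be costly to evaluate for a general family. For $\Lambda^\star$ with an additive penalty, they only require the laws of weighted chi-square sums.

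## 6. Proofs and technical lemmas

### 6.1. Stein's equation

In this subsection $\psi$ is fixed, and $Q(z)=zq(z)$.

**Lemma 1.** *The function $q$ is even and continuous, $q\le c$, and $Q$ is $C^1$. The function $\tau$ is finite and $C^1$, with $\tau'=\sqrt{q(\tau)}$. The function $g$ is locally Lipschitz and vanishes for $|x|\ge x_0$. It satisfies $|g(x)|\le c|x|$ and $|g'(x)|\le C(1+x^2)$ almost everywhere, for an absolute constant $C$. Moreover,*

$$g^2-2g'=\tau Q(\tau)-Q'(\tau)-q(\tau)\qquad\text{for }|x|<x_0. \tag{6.1}$$

*If $H\equiv0$, then $\tau=g=0$. Otherwise $z_0>0$, and $x_0=\infty$ when $c=1$.*

PROOF. If $H\equiv0$, then $F=q=0$ and $z_0=x_0=0$, so there is nothing to prove. Assume $H\not\equiv0$.

The function $H$ is continuous, even and nondecreasing on $[0,\infty)$. It satisfies $\mathbb EH(Z)=0$ and $|H(z)|\le c(1+z^2)$. Hence $F$ is odd and $C^1$, with $F'=zF-H$ and $F'(0)=-H(0)>0$.

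On $[0,\infty)$, the function $F\varphi$ vanishes at both ends, and its derivative $-H\varphi$ changes sign once, from positive to negative. Thus $F>0$ on $(0,\infty)$. The function $cz-F(z)$ is given by formula (3.1) with $\psi(z^2)-\mathbb E\psi(Z^2)$ in place of $H$. By the same argument it is nonnegative on $(0,\infty)$. So

$$0<F(z)\le cz\qquad\text{for }z>0.$$

If $c=1$, then $Q=F$ and $0<q\le1$, so $z_0=x_0=\infty$. If $c=2$, then $\bar F$ is odd and $C^1$, and $(z\bar F)'=F$ gives $Q=F-\bar F$. It follows that $q\le2$, and $q(0)=F'(0)/2>0$.

In both cases, the bound $q\le c$ shows that $z_0=\infty$ implies $x_0=\infty$. Hence $\tau$ is finite. Differentiating (3.2) gives $\tau'=\sqrt{q(\tau)}$ for $|x|<x_0$. If $x_0<\infty$, this identity extends to the whole line because $q(z_0)=0$. In particular $g$ is continuous, $|g(x)|\le c|x|$, and $g=0$ for $|x|\ge x_0$.

For $0<|x|<x_0$, differentiate $g^2=\tau Q(\tau)$ and divide by $g=\tau\tau'$. This gives

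$$2g'=q(\tau)+Q'(\tau),$$

which extends to $x=0$ by continuity and proves (6.1). The bound on $g'$ follows from $0<q(\tau)\le c$ and $|F'(z)|\le c(1+2z^2)$. □

By Lemma 1, Stein's identity [17] applies: if $x\sim\mathcal N(t,1)$, then

$$\mathbb E(x-g(x)-t)^2=\mathbb E\left[1+g(x)^2-2g'(x)\right]. \tag{6.2}$$

We add to this risk estimate the change in $\psi$ caused by recording $\tau(x)$:

$$G(x)=1+g(x)^2-2g'(x)+\psi(\tau(x)^2)-\mathbb E\psi(Z^2).$$

By the definition of $H$,

$$G=1+c(\tau^2-1)+g^2-2g'-H(\tau). \tag{6.3}$$

**Lemma 2.** *Let $c=2$. For $|x|\ne x_0$ and every $\lambda\in[0,1]$,*

$$G(x)\le(1-\lambda)^2(x^2-1)+\lambda^2+2\lambda(\tau(x)^2-1).$$

PROOF. Since $Q=F-\bar F$ and $q=\bar F'$,

$$zQ-Q'-q=zF-F'-z\bar F=H-z\bar F.$$

We claim that

$$g^2-2g'\le H(\tau)-\tau\bar F(\tau). \tag{6.4}$$

If $H\equiv0$, both sides vanish. Otherwise, (6.1) gives equality for $|x|<x_0$. For $|x|>x_0$, the left side is zero and the right side is $-Q'(z_0)$. This is nonnegative, because $Q>0$ on $(0,z_0)$ and $Q(z_0)=0$. So (6.4) holds.

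For $x>0$, the relation $\tau'^2=\bar F'(\tau)$ gives

$$\tau(x)=\int_0^x\tau',\qquad \bar F(\tau(x))=\int_0^x\tau'^3 .$$

By Hölder's inequality, $\tau^3\le x^2\bar F(\tau)$. Hence

$$\tau\bar F(\tau)\ge\frac{\tau^4}{x^2}\ge2(1-\lambda)\tau^2-(1-\lambda)^2x^2.$$

The inequality between the outer terms holds for $x<0$ by symmetry, and trivially at $0$. With (6.3) and (6.4), we obtain

$$G\le2\tau^2-1-\tau\bar F(\tau)\le(1-\lambda)^2x^2-1+2\lambda\tau^2,$$

which is the stated bound. □

**Lemma 3.** *Let $c=1$ and $x\sim\mathcal N(t,1)$. Then*

$$\mathbb EG(x)\le\min\{t^2,\ \mathbb E\tau(x)^2\}.$$

PROOF. Here $Q=F$, so (6.1) gives $g^2-2g'=H(\tau)-\tau'^2$ on the whole line. This is also true when $H\equiv0$. By (6.3),

$$G=\tau^2-\tau'^2.$$

The Gaussian Poincaré inequality $\mathrm{Var}\,\tau(x)\le\mathbb E\tau'(x)^2$ yields

$$\mathbb EG(x)\le(\mathbb E\tau(x))^2\le\mathbb E\tau(x)^2.$$

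Since $\tau$ is odd and $1$-Lipschitz, we also have $|\mathbb E\tau(x)|=|\mathbb E[\tau(t+Z)-\tau(Z)]|\le|t|$. □

### 6.2. Proofs of Theorems 1–4

The first two proofs have a common beginning. The operations in Definition 2 preserve joint measurability: they are integrations, taking the first zero of a continuous function, and inverting a monotone function. The bounds of Lemma 1 are uniform in $\psi$, so the variables in (6.5) below are integrable.

Let $G_k$ be the function $G$ associated with $\psi_k$, and put $P_k=\Psi_k(\zeta_1^2,\dots,\zeta_k^2)$. Then $P_0=D_c$, and by Fubini's theorem

$$s_k^2\psi_k(\zeta_k^2)=P_k,\qquad s_k^2\int\psi_k(z^2)\varphi(z)\,dz=P_{k-1}.$$

Given $x_1,\dots,x_{k-1}$, the function $\psi_k$ is fixed and $x_k\sim\mathcal N(\theta_k/s_k,1)$. Apply (6.2) conditionally and sum over $k$. The terms $P_k$ telescope:

$$\sum_{k\le n}\mathbb E_\theta(\theta^\star_k-\theta_k)^2=D_c+\mathbb E_\theta\Big[\sum_{k\le n}s_k^2G_k(x_k)-P_n\Big]. \tag{6.5}$$

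Let $\Lambda_n$ be the set of filters of $\Lambda$ supported in $\{1,\dots,n\}$. It is nonempty for large $n$. By the definition of $\Psi_n$,

$$c\sum_k\lambda_ks_k^2(\zeta_k^2-1)-P_n\le\mathrm{pen}(\lambda)\qquad\text{for all }\lambda\in\Lambda_n. \tag{6.6}$$

**Proof of Theorem 1.** By Lemma 2 and (6.6), almost surely and simultaneously for all $\lambda\in\Lambda_n$,

$$\sum_{k\le n}s_k^2G_k(x_k)-P_n\le\sum_{k\le n}s_k^2(x_k^2-1)+U(y,\lambda)+\mathrm{pen}(\lambda).$$

Take the infimum over $\lambda$ and use (6.5):

$$\sum_{k\le n}\mathbb E_\theta(\theta^\star_k-\theta_k)^2\le\sum_{k\le n}\theta_k^2+\mathbb E_\theta\inf_{\lambda\in\Lambda_n}\{U(y,\lambda)+\mathrm{pen}(\lambda)\}+D_2.$$

The infima decrease with $n$ and are bounded above by an integrable variable. Monotone convergence gives the first line of (4.1). The second follows from $\mathbb E_\theta U(y,\lambda)=R(\theta,\lambda)-\|\theta\|^2$. □

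**Proof of Theorem 2.** Let $\lambda=\mathbf 1_m\in\Lambda_n$. Apply Lemma 3 conditionally on the past, with its first bound for $k\notin m$ and its second for $k\in m$:

$$\begin{aligned}\mathbb E_\theta\sum_{k\le n}s_k^2G_k(x_k)&\le\sum_{k\notin m}\theta_k^2+\mathbb E_\theta\sum_{k\in m}s_k^2\zeta_k^2\\&=R(\theta,\lambda)+\mathbb E_\theta\sum_k\lambda_ks_k^2(\zeta_k^2-1).\end{aligned}$$

By (6.6), the right side of (6.5) is therefore at most $R(\theta,\lambda)+\mathrm{pen}(\lambda)+D_1$. Let $n\to\infty$ and minimize over $\lambda$ to obtain (4.2).

Finally, if $V=R+\mathrm{pen}$ satisfies (1.3), then $D_1\le0$ by (2.1). So $V$ is attained. □

**Proof of Theorem 3.** *Sufficiency.* Take $c=2$ in (i) and $c=1$ in (ii). Then $h(u)-cu$ is nondecreasing on the set of values of the filters. By Theorems 1 and 2, it is enough to show that $D_c\le D_h$.

Suppose first that $\Lambda$ is finite. We replace $c\lambda_k$ by $h(\lambda_k)$ one coordinate at a time. Condition on all the noise variables except $\xi_k$, and put $\eta=s_k^2(\xi_k^2-1)$. Before the $k$th replacement, the supremum has the form $\max_\lambda\{c\lambda_k\eta+a(\lambda)\}$. Let $\hat\lambda(\eta)$ be the first maximizer in a fixed ordering of $\Lambda$. Adding the optimality inequalities at two values of $\eta$ shows that $\hat\lambda_k$ is nondecreasing in $\eta$. Since $\mathbb E\eta=0$, Chebyshev's association inequality gives

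$$\mathbb E\big[(h(\hat\lambda_k)-c\hat\lambda_k)\eta\big]\ge0.$$

Evaluating the new supremum at $\hat\lambda$ shows that the replacement does not decrease its expectation.

For a general family, each set $\{(\lambda,\mathrm{pen}(\lambda)):\lambda\in\Lambda_n\}\subset\mathbb R^{n+1}$ is separable. The supremum defining $D_c$ can thus be restricted to a countable subfamily, and monotone convergence reduces the claim to the finite case.

*Necessity.* Let $0\le u<v\le1$. Consider the two filters supported on the first coordinate, with values $u$ and $v$. We show that if all $h$-hulls on this family are attained, then

$$h(v)-h(u)\ge\frac{(1-u)^2-(1-v)^2}{1-u}=2(v-u)-\frac{(v-u)^2}{1-u}. \tag{6.7}$$

We only use signals supported on the first coordinate. By scaling, we may take $s_1=1$. Averaging over the other observations does not increase the risk, so we may consider estimators $\delta(x)$ of a real $\theta$, with $x\sim\mathcal N(\theta,1)$.

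Put $d=h(v)-h(u)$ and $\mu=1-u>0$. For $t>0$, take $\mathrm{pen}(\lambda)=(t-1)h(\lambda)$, and let $e_t=\mathbb E[Z^2-t]_+\le2e^{-t/2}$. Then

$$V_h(\theta,u)=R(\theta,u)+de_t,\qquad V_h(\theta,v)=R(\theta,v)+d(t-1)+de_t. \tag{6.8}$$

Let $\delta_t$ attain this hull. Under the prior $\mathcal N(0,u/\mu)$, which is a point mass if $u=0$, the posterior mean is $ux$ and $x$ has density $p(x)=\sqrt\mu\,\varphi(\sqrt\mu\,x)$. Integrating the bound $V_h(\theta,u)$ against this prior gives

$$\int(\delta_t(x)-ux)^2p(x)\,dx\le2de^{-t/2}.$$

Now let $\theta$ be large, and choose $t=\mu(\theta+\sqrt\theta)^2$. On the set $B=\{|x-\theta|\le\sqrt\theta\}$ we have $p(x)\ge\sqrt\mu\,e^{-t/2}\varphi(x-\theta)$. Hence

$$\mathbb E_\theta\big[(\delta_t(x)-ux)^2\mathbf 1_B\big]\le2d/\sqrt\mu.$$

On $B$ we also have $|ux-\theta|\ge\mu\theta-\sqrt\theta$, and $\mathbb P_\theta(B)\to1$ as $\theta\to\infty$. The triangle inequality in $L^2$ gives

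$$\mathbb E_\theta(\delta_t(x)-\theta)^2\ge(\mu^2-o(1))\,\theta^2.$$

By (6.8), this risk is at most $V_h(\theta,v)=((1-v)^2+d\mu+o(1))\,\theta^2$. This proves (6.7).

The choice $u=0$, $v=1$ gives the necessity in (ii). For (i), let $v<1$, divide $[u,v]$ into $n$ equal intervals and add the corresponding inequalities (6.7):

$$h(v)-h(u)\ge2(v-u)-\frac{(v-u)^2}{n(1-v)}.$$

Letting $n\to\infty$ gives $h(v)-h(u)\ge2(v-u)$. The case $v=1$ follows from the monotonicity of $h$. □

**Proof of Theorem 4.** At $\theta=0$, inequality (5.1) gives $\mathbb E_0\|\hat\theta\|^2\le D$. Fix $j$, and put $a=T_j^{-1/2}$ and $\nu=\sigma_j^2/T_j$. Let $\theta$ vanish outside $I_j$, with $\theta_k=\pm\sqrt a\,s_k$ on $I_j$. Then $\|\theta\|^2=a\sigma_j^2\le\sigma_j^2$, and the infimum in (5.1) equals

$$\|\theta\|^2-\frac{\|\theta\|^4}{\|\theta\|^2+\sigma_j^2+\mathrm{pen}_j}\le\|\theta\|^2-\frac\nu3.$$

The risk of $\hat\theta$ is at least $\|\theta\|^2-2\mathbb E_\theta\langle\hat\theta,\theta\rangle$. Therefore

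$$\nu/3\le D+2\,\mathbb E_\theta\langle\hat\theta,\theta\rangle. \tag{6.9}$$

Average over independent uniform signs, and let $S$ be the average of $\theta\,d\mathbb P_\theta/d\mathbb P_0$. The expectation in (6.9) becomes $\mathbb E_0\langle\hat\theta,S\rangle$. If $\theta'$ is an independent copy of $\theta$, then

$$\mathbb E_0\|S\|^2=\mathbb E\Big[\langle\theta,\theta'\rangle\exp\Big(\sum_k\frac{\theta_k\theta'_k}{s_k^2}\Big)\Big]=a\sigma_j^2\tanh(a)\cosh(a)^{T_j}\le e^{1/2}\nu,$$

because $\tanh a\le a$ and $\cosh a\le e^{a^2/2}$. By the Cauchy–Schwarz inequality,

$$\nu/3\le D+2e^{1/4}\sqrt{D\nu}.$$

If $D<\nu/100$, the right side is smaller than $0.27\,\nu$, a contradiction. This proves the first inequality of the theorem. The second holds because the largest block average of the $s_k^2$ is at least their overall average. □

## References

[1] Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* **46** 30–59.

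[2] Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields* **138** 33–73.

[3] Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* **24** 2524–2535. (The changes of measure in the proofs of Theorems 3 and 4 follow the idea of this paper.)

[4] Cai, T.T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics* **27** 898–924.

[5] Cavalier, L. and Golubev, Y. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Annals of Statistics* **34** 1653–1677.

[6] Cavalier, L. and Reiß, M. (2013). Model selection in a sparse heterogeneous framework. arXiv:1312.5839.

[7] Cavalier, L. and Tsybakov, A.B. (2002). Sharp adaptation for inverse problems with random noise. *Probability Theory and Related Fields* **123** 323–354.

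[8] Cover, T.M. (1967). Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory* 263–272.

[9] Dalalyan, A.S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Annals of Statistics* **40** 2327–2355.

[10] Donoho, D.L., Johnstone, I.M., Hoch, J.C. and Stern, A.S. (1992). Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society B* **54** 41–81.

[11] Foster, D.J., Rakhlin, A. and Sridharan, K. (2015). Adaptive online learning. arXiv:1508.05170.

[12] Golubev, Y. (2010). On universal oracle inequalities related to high-dimensional linear models. *Annals of Statistics* **38** 2751–2780.

[13] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* **28** 1302–1338.

[14] Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* **52** 3396–3410.

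[15] Marteau, C. (2008). The Stein hull. arXiv:0807.2100.

[16] Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium* **2** 583–602.

[17] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9** 1135–1151.

[18] Tibshirani, R.J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association* **114** 697–712.

[19] Zhang, Z. and Ramdas, A. (2026). Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545.
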